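\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}

\numberwithin{equation}{section}

\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[A short proof of the number density formula]{A short proof of the
number density formula for critical points of smooth isotropic Gaussian
random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kuriki, Matsubara and Iso expressed the expected number density of critical
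points of a smooth, nondegenerate, isotropic Gaussian field on $\R^d$, by
height and index, as a one-dimensional integral of pfaffians.
We give a short proof of their theorem.
Starting from the Kac--Rice formula and the GOE eigenvalue density, it uses one
differentiation in an exterior algebra, a Vandermonde determinant and one
Gaussian integral.
We also show that the formula remains true at the degenerate endpoint of the
parameter range, for fields to which the Kac--Rice formula applies.
\end{abstract}

\maketitle

\section{Introduction}

Consider a centered Gaussian field $X$ on $\R^d$, $d\ge1$, with $C^2$ sample
paths and isotropic covariance
\begin{equation}
\label{cov}
 \E[X(x)X(y)]=C\bigl(\tfrac12\Vert x-y\Vert^2\bigr),
 \qquad C(0)=1,\quad C'(0)<0.
\end{equation}
The field is assumed regular enough for the Kac--Rice formula
(Section~\ref{subsec:kr}).
Write $\ind M$ for the number of negative eigenvalues of a symmetric matrix
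$M$, and let
\[
 N_m(\nu)=\#\bigl\{x\in[0,1]^d : \nabla X(x)=0,\ \ind\nabla^2X(x)=m,\
 X(x)>\nu\bigr\}.
\]
The \emph{expected number densities} $f_{m,d}$ and their generating function
are defined by
\[
 \E[N_m(\nu)]=\int_\nu^\infty f_{m,d}(v)\,\dd v,
 \qquad
 F_d(\nu;z)=\sum_{m=0}^d f_{m,d}(\nu)z^m .
\]
They depend on $C$ only through the parameters
\begin{equation}
\label{param}
 \gamma=-C'(0)>0,\qquad
 \sigma=\frac{C''(0)-C'(0)^2}{2C''(0)}\in\Bigl[-\frac1d,\frac12\Bigr).
\end{equation}
We call the field \emph{nondegenerate} if $\sigma>-1/d$.

Such densities appear in the theory of cosmological peaks \cite{BBKS} and of
random energy landscapes, where Fyodorov \cite{Fyodorov} connected them with
the Gaussian orthogonal ensemble (GOE).
Cheng and Schwartzman \cite{CS} treated every admissible $\sigma$ by
integrals over the eigenvalues of Gaussian orthogonally invariant (GOI)
matrices.
For $\sigma\ge0$, Aza\"{\i}s and Delmas \cite{AD} expressed $\E[N_m(\nu)]$
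through the density of a single ordered GOE eigenvalue, which they evaluated
as a sum of pfaffians.
A pfaffian generating function for the distributions of these eigenvalues is
used in \cite{FKS}.
Kuriki, Matsubara and Iso \cite[Theorems~3.2 and~3.7]{KMI} then proved, for
all $d$ and all $\sigma\in(-1/d,1/2)$, that $F_d(\nu;z)$ is a one-dimensional
Gaussian integral of an explicit pfaffian expression $P_d$.
When $\sigma<0$, this expression is evaluated at complex arguments.

Their proof has two parts.
The first is an incomplete version of de Bruijn's formula \cite{deBruijn},
obtained by integration over alternate variables, once for even and once for
odd $d$.
The second concerns the Weierstrass transform: its entire extension, its
semigroup law at complex arguments, and its inversion.
These facts are applied to the degenerate ensemble $\sigma=-1/d$, from which
the other ensembles are reached by convolution.

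In this paper we prove the same theorem from one identity,
Theorem~\ref{thm:shift}: adding a complex number $s$ to the argument of $P_d$
amounts to weighting a GOE matrix $B$ by $\exp(-s\tr B-ds^2/2)$.
Put $s=\sqrt\sigma\,\xi$ with $\xi$ standard Gaussian.
For either sign of $\sigma$, the average of this weight over $\xi$ is the
likelihood ratio of the GOI to the GOE, and the theorem follows.
No transform has to be inverted, and neither the identity theorem nor the
degenerate ensemble is needed.
The integration over alternate variables is replaced by a one-line
differentiation that covers all dimensions together.
We quote the Kac--Rice formula and the GOE eigenvalue density, as \cite{KMI}
does, but we assume neither de Bruijn's formula nor any result of \cite{KMI}.

The individual devices are not new.
Lemma~\ref{lem:ode} is de Bruijn's formula in generating form.
Its proof is the continuous counterpart of an observation of Luque and Thibon
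\cite[Sections~3.2 and~4.2]{LT}, that the Hausdorff series for vectors in an
exterior algebra stops in degree two; equivalently, it verifies a terminating
Magnus expansion \cite{Magnus}.
For real $s$, the weight above is the Cameron--Martin density.
Removing a squared trace by an auxiliary Gaussian integral is the
Hubbard--Stratonovich method, which is applied to the GOI with $\sigma>0$ in
\cite[Lemma~6.1]{CS}.
Imaginary shifts were used for negatively equicorrelated normal variables by
Steck and Owen \cite{SO}.
What we add is to evaluate the pfaffian directly at a complex argument, so
that these devices combine into a short proof.
The same identity also gives the formula at $\sigma=-1/d$, where
\cite[Remark~3.9]{KMI} gives a limit of integrals.

Section~\ref{sec:prelim} contains the reduction to random matrices and the
algebra of pfaffians.
The theorem is proved in Sections~\ref{subsec:shift} and~\ref{subsec:gauss},
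and Section~\ref{subsec:entries} writes its integrand in terms of error
functions.
The Appendix treats the endpoint and is not needed for the main theorem.

\section{Preliminary}
\label{sec:prelim}

\subsection{The Kac--Rice formula}
\label{subsec:kr}

Our standing assumption is that $X$ satisfies the Kac--Rice formula
\begin{equation}
\label{kr}
 \E[N_m(\nu)]=\rho(0)\,
 \E\bigl[\,|\det\nabla^2X|\,\1\{\ind\nabla^2X=m,\ X>\nu\}
 \bigm|\nabla X=0\bigr].
\end{equation}
On the right the field and its derivatives are evaluated at one fixed point,
and $\rho$ is the density of $\nabla X$.
Formula \eqref{kr} holds under the conditions of
\cite[Theorem~11.2.1]{AT}, applied to $\nabla X$ and $(X,\nabla^2X)$.
These are the conditions imposed in \cite{KMI}.

\subsection{The Hessian as a random matrix}
\label{subsec:hessian}

We recall the usual reduction \cite{CS,KMI}, writing partial derivatives as
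subscripts.
Differentiating \eqref{cov} shows that $\nabla X\sim\mathcal N(0,\gamma I_d)$
is independent of $(X,\nabla^2X)$, and that
\[
 \E[XX_{ij}]=-\gamma\delta_{ij},\qquad
 \E[X_{ij}X_{kl}]=C''(0)
 (\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\]
Put $\tau=\gamma/\sqrt{2C''(0)}=\sqrt{(1-2\sigma)/2}$, and define
$B=(b_{ij})$ by $\nabla^2X=(\gamma/\tau)(B-\tau XI_d)$.
Then $B$ is a centered symmetric Gaussian matrix, independent of $X$, with
\begin{equation}
\label{goi}
 \E[b_{ij}b_{kl}]
 =\tfrac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})
 +\sigma\delta_{ij}\delta_{kl}.
\end{equation}
The variance of $\tr B$ is $d(1+d\sigma)$, which explains the lower bound in
\eqref{param}.
Write $\E_\sigma$ for expectation under \eqref{goi}, and set, for $c\in\R$
and $z\in\C$,
\[
 \psi_z(M)=|\det M|\,z^{\ind M},\qquad
 G_d(c;z;\sigma)=\E_\sigma[\psi_z(B-cI_d)].
\]
Let $\phi$ be the standard Gaussian density.
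Since $\rho(0)=(2\pi\gamma)^{-d/2}$, conditioning on $X$ in \eqref{kr} gives
\begin{equation}
\label{FG}
 F_d(\nu;z)=\Bigl(\frac{\gamma}{2\pi}\Bigr)^{d/2}\tau^{-d}\,
 \phi(\nu)\,G_d(\tau\nu;z;\sigma).
\end{equation}
Note that if $M$ has eigenvalues $\mu_1,\dots,\mu_d$, then
\begin{equation}
\label{psi}
 \psi_z(M)=\prod_{i=1}^d\mu_i\,\varepsilon(\mu_i),\qquad
 \varepsilon(x)=\1\{x\ge0\}-z\1\{x<0\}.
\end{equation}

\subsection{GOI and GOE matrices}

The law \eqref{goi} is the GOI with parameter $\sigma$, and $\sigma=0$ gives
the GOE.
The ordered eigenvalues $\lambda_1<\dots<\lambda_d$ of a GOE matrix have
density \cite[Theorem~3.3.1]{Mehta}
\begin{equation}
\label{goe}
 \frac1{c_d}\prod_{i<j}(\lambda_j-\lambda_i)\prod_ie^{-\lambda_i^2/2},
 \qquad c_d=2^{d/2}\prod_{i=1}^d\Gamma(i/2).
\end{equation}

The parameter $\sigma$ affects only the diagonal of $B$, which is independent
of the other entries and has covariance $I_d+\sigma J$, with $J$ the matrix
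of ones.
For $\sigma>-1/d$ this covariance has determinant $1+d\sigma$ and inverse
$I_d-\sigma J/(1+d\sigma)$.
Dividing the two Gaussian densities, we get (cf.\ \cite[Lemma~2.2]{CS})
\begin{equation}
\label{lr}
 \E_\sigma[h(B)]=\E_0[h(B)L_\sigma(\tr B)],\qquad
 L_\sigma(t)=\frac1{\sqrt{1+d\sigma}}
 \exp\Bigl(\frac{\sigma t^2}{2(1+d\sigma)}\Bigr),
\end{equation}
for every measurable $h$ of polynomial growth.

\subsection{Pfaffians}

We work in the exterior algebra of $\C^{d+1}$, with generators
$e_1,\dots,e_{d+1}$ and with products written by juxtaposition.
A vector $a$ is identified with $\sum_ia_ie_i$, and a skew-symmetric matrix
$A$ with $\sum_{i<j}a_{ij}e_ie_j$.
Thus the product $ab$ of two vectors is the matrix $ab^\top-ba^\top$.
Vectors anticommute and have square zero, while elements of even degree are
central.
Let $\langle\,\cdot\,\rangle$ denote the coefficient of $e_1\cdots e_{d+1}$.
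For a product of $d+1$ vectors it is their determinant.

The pfaffian of a skew-symmetric matrix $A$ of even order $n$ is, by
definition, the coefficient of $e_1\cdots e_n$ in $\exp A$, computed with $n$
generators.
For $W,p\in\C^{d+1}$ and a skew-symmetric $V$ of order $d+1$, this gives
\begin{equation}
\label{border}
 \bigl\langle p\,(1+W)\exp V\bigr\rangle=
 \begin{cases}
 \pf\begin{pmatrix}V&p\\-p^\top&0\end{pmatrix} & (d\text{ even}),\\[4mm]
 \pf\begin{pmatrix}V&W&p\\-W^\top&0&1\\-p^\top&-1&0\end{pmatrix}-\pf V
 & (d\text{ odd}).
 \end{cases}
\end{equation}
Indeed, by parity the left side is $\langle p\exp V\rangle$ for even $d$ and
$\langle pW\exp V\rangle$ for odd $d$.
The exponentials of the two bordered matrices are
\[
 (\exp V)(1+pe_{d+2})\quad\text{and}\quad
 (\exp V)(1+We_{d+2})(1+pe_{d+3})(1+e_{d+2}e_{d+3}).
\]
Their terms containing all the added generators are $(\exp V)\,p\,e_{d+2}$ and
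$(\exp V)(1+pW)e_{d+2}e_{d+3}$, respectively, and \eqref{border} follows.

\section{Main results}
\label{sec:main}

We first evaluate the pfaffian at a complex argument
(Theorem~\ref{thm:shift}), and then integrate the result
(Theorem~\ref{thm:main}).

\subsection{The pfaffian at a complex argument}
\label{subsec:shift}

\begin{lemma}
\label{lem:ode}
Let $u:\R\to\C^{d+1}$ be integrable, and put
\[
 W=\int_\R u(x)\,\dd x,\qquad V=\int_{x<y}u(x)u(y)\,\dd x\,\dd y .
\]
For every $n\ge1$, the part of degree $n$ of $(1+W)\exp V$ is
\[
 \int_{x_1<\dots<x_n}u(x_1)\cdots u(x_n)\,\dd x_1\cdots\dd x_n .
\]
\end{lemma}

\begin{proof}
Let $W_t=\int_{-\infty}^tu(x)\,\dd x$,
$V_t=\int_{-\infty}^tW_y\,u(y)\,\dd y$ and $Y_t=(1+W_t)\exp V_t$.
These functions of $t$ are absolutely continuous.
As $V_t$ is central and $W_t^2=0$, we have almost everywhere
\[
 Y_t'=\bigl(u(t)+(1+W_t)W_t\,u(t)\bigr)\exp V_t=Y_t\,u(t).
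\]
Since $Y_{-\infty}=1$, the homogeneous parts of $Y_t$ satisfy $Y_t^{(0)}=1$
and $Y^{(n)}_t=\int_{-\infty}^tY_x^{(n-1)}u(x)\,\dd x$.
Iterate this relation and let $t\to\infty$.
\end{proof}

We now define the integrand of \cite{KMI}.
Choose any monic polynomials $p_i$ of degree $i$, and let
$p=(p_0,\dots,p_d)^\top$ and $q(x)=p(x)e^{-x^2/2}$.
For $\zeta\in\C$ define vectors and skew-symmetric matrices by
\begin{align*}
 w^+(\zeta)&=\int_{0<x}q(\zeta+x)\,\dd x, &
 V^+(\zeta)&=\int_{0<x<y}q(\zeta+x)\,q(\zeta+y)\,\dd x\,\dd y,\\
 w^-(\zeta)&=\int_{x<0}q(\zeta+x)\,\dd x, &
 V^-(\zeta)&=\int_{x<y<0}q(\zeta+x)\,q(\zeta+y)\,\dd x\,\dd y.
\end{align*}
For real $\zeta$ these are the quantities in \cite[Theorem~3.2]{KMI}.
They are entire in $\zeta$, because the integrals converge locally uniformly.
Suppressing the argument $\zeta$, put
\begin{equation}
\label{WV}
 W=w^+-zw^-,\qquad V=V^++z^2V^--z\,w^-w^+,
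\end{equation}
where $w^-w^+$ is the matrix $w^-(w^+)^\top-w^+(w^-)^\top$, and define
\begin{equation}
\label{P}
 P_d(\zeta;z)=\frac1{c_d}
 \begin{cases}
 \pf\begin{pmatrix}V&p(\zeta)\\-p(\zeta)^\top&0\end{pmatrix}
 & (d\text{ even}),\\[4mm]
 \pf\begin{pmatrix}V&W&p(\zeta)\\-W^\top&0&1\\-p(\zeta)^\top&-1&0\end{pmatrix}
 -\pf V & (d\text{ odd}).
 \end{cases}
\end{equation}

\begin{theorem}
\label{thm:shift}
For all $c\in\R$ and $s,z\in\C$,
\begin{equation}
\label{shift}
 P_d(c+s;z)=\E_0\Bigl[\psi_z(B-cI_d)\,e^{-s\tr B-ds^2/2}\Bigr].
\end{equation}
In particular, $P_d(\,\cdot\,;z)$ is the entire extension of
$G_d(\,\cdot\,;z;0)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:ode} to $u(\lambda)=\varepsilon(\lambda-c)\,q(\lambda+s)$.
Splitting each integration at $c$ shows that the $W$ and $V$ of the lemma are
those of \eqref{WV}, with $\zeta=c+s$.
So \eqref{border} and the lemma give
\[
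 c_d\,P_d(c+s;z)=\int_{\lambda_1<\dots<\lambda_d}
 \bigl\langle p(c+s)\,u(\lambda_1)\cdots u(\lambda_d)\bigr\rangle\,
 \dd\lambda_1\cdots\dd\lambda_d .
\]
Because the $p_i$ are monic,
$\langle p(c+s)\,p(\lambda_1+s)\cdots p(\lambda_d+s)\rangle$ is a Vandermonde
determinant, in which $s$ cancels.
The integrand is therefore
\[
 \prod_{i<j}(\lambda_j-\lambda_i)\,
 \prod_i(\lambda_i-c)\,\varepsilon(\lambda_i-c)\,e^{-(\lambda_i+s)^2/2}.
\]
Expand the squares in the exponent and compare with \eqref{psi} and
\eqref{goe}.
This proves \eqref{shift}, and $s=0$ gives the last assertion.
\end{proof}

\subsection{Averaging over the shift}
\label{subsec:gauss}

\begin{theorem}[Kuriki, Matsubara and Iso]
\label{thm:main}
Let $X$ be a centered Gaussian field on $\R^d$ with $C^2$ paths that satisfies
\eqref{cov} and \eqref{kr}, and suppose that $\sigma\in(-1/d,1/2)$.
Then, for $\nu\in\R$ and $z\in\C$,
\begin{equation}
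\label{main}
 F_d(\nu;z)=\Bigl(\frac{\gamma}{2\pi}\Bigr)^{d/2}
 \Bigl(\frac{1-2\sigma}{2}\Bigr)^{-d/2}\phi(\nu)
 \int_{-\infty}^\infty
 P_d\biggl(\nu\sqrt{\frac{1-2\sigma}{2}}+\sqrt\sigma\,\xi;z\biggr)
 \phi(\xi)\,\dd\xi ,
\end{equation}
where $P_d$ is given by \eqref{P}.
The integral converges absolutely, and $\sqrt\sigma$ may be either square root
of $\sigma$.
\end{theorem}

\begin{proof}
Recall that $(2\pi)^{-1/2}\int_\R e^{-a\xi^2/2+b\xi}\,\dd\xi
=a^{-1/2}e^{b^2/(2a)}$ for $a>0$ and $b\in\C$.
With $a=1+d\sigma$ and $b=-\sqrt\sigma\,t$, where $t\in\R$, this reads
\begin{equation}
\label{hs}
 \int_\R e^{-\sqrt\sigma\,\xi t-d\sigma\xi^2/2}\,\phi(\xi)\,\dd\xi
 =L_\sigma(t).
\end{equation}
Put $s=\sqrt\sigma\,\xi$ in \eqref{shift} and integrate against $\phi$.
By \eqref{hs} and \eqref{lr},
\begin{equation}
\label{avg}
 \int_\R P_d(c+\sqrt\sigma\,\xi;z)\,\phi(\xi)\,\dd\xi
 =\E_0\bigl[\psi_z(B-cI_d)L_\sigma(\tr B)\bigr]=G_d(c;z;\sigma).
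\end{equation}
To justify the use of Fubini's theorem, note that the modulus of the integrand
in \eqref{hs} has integral $L_\sigma(t)$ if $\sigma\ge0$, and
$(1+d\sigma)^{-1/2}$ if $\sigma<0$.
The double integral of the modulus is thus $\E_\sigma|\psi_z(B-cI_d)|$ or
$(1+d\sigma)^{-1/2}\,\E_0|\psi_z(B-cI_d)|$.
Both are finite, since $\psi_z$ has polynomial growth.
Finally, insert \eqref{avg} with $c=\tau\nu$ into \eqref{FG}.
\end{proof}

\subsection{The integrand in terms of error functions}
\label{subsec:entries}

For monomials $p_i$, the entries of the pfaffian can be computed by
recurrences; see \cite{FKS} and \cite[Lemma~3.3]{KMI}.
By \eqref{shift}, $P_d$ does not depend on the choice of the $p_i$, and the
Hermite polynomials $p_i=H_i=(-1)^i\phi^{(i)}/\phi$ give the entries more
directly.
With $\erfc(\zeta)=2\pi^{-1/2}\int_\zeta^\infty e^{-x^2}\,\dd x$, their
definition yields
\[
 w_1^+(\zeta)=\sqrt{\pi/2}\,\erfc(\zeta/\sqrt2),\qquad
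 w_j^+(\zeta)=H_{j-2}(\zeta)e^{-\zeta^2/2}\quad(2\le j\le d+1).
\]
Let $a_{ij}=\int_{0<x<y}q_i(\zeta+x)q_j(\zeta+y)\,\dd x\,\dd y$, where
$q_1,\dots,q_{d+1}$ are the components of $q$.
The entries of $V^+$ are $v^+_{ij}=a_{ij}-a_{ji}$, whereas
$a_{ij}+a_{ji}=w_i^+w_j^+$.
Hence
\[
 v^+_{ij}(\zeta)=2\int_\zeta^\infty H_{i-1}(x)H_{j-2}(x)e^{-x^2}\,\dd x
 -w_i^+(\zeta)w_j^+(\zeta)\qquad(i<j),
\]
with integration along a horizontal ray.
This integral is a linear combination of the functions
$M_n=\int_\zeta^\infty x^ne^{-x^2}\,\dd x$, for which
\[
 M_0=\tfrac{\sqrt\pi}2\erfc(\zeta),\qquad M_1=\tfrac12e^{-\zeta^2},\qquad
 M_n=\tfrac12\zeta^{n-1}e^{-\zeta^2}+\tfrac{n-1}2M_{n-2}.
\]
Reflection gives $w_i^-(\zeta)=(-1)^{i-1}w_i^+(-\zeta)$ and
$v_{ij}^-(\zeta)=(-1)^{i+j-1}v_{ij}^+(-\zeta)$.
As $\erfc(-\zeta)=2-\erfc(\zeta)$, it follows that $P_d(\zeta;z)$ is a
polynomial in $z$, $\zeta$, $e^{-\zeta^2/2}$, $\erfc(\zeta/\sqrt2)$ and
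$\erfc(\zeta)$.

For example, the term that counts local minima in the plane is
\begin{align*}
 P_2(\zeta;0)
 &=\frac{v^+_{23}-\zeta v^+_{13}+(\zeta^2-1)v^+_{12}}{2\sqrt\pi}\\
 &=\frac{(2\zeta^2-1)\erfc(\zeta)}4-\frac{\zeta e^{-\zeta^2}}{2\sqrt\pi}
 +\frac{e^{-\zeta^2/2}\erfc(\zeta/\sqrt2)}{2\sqrt2},
\end{align*}
in agreement with \cite[Section~3.3]{KMI}.

\appendix

\section{The endpoint $\sigma=-1/d$}

The value $\sigma=-1/d$ corresponds to random eigenfunctions of the Laplacian
\cite[Proposition~3.10]{CS}.
The likelihood ratio \eqref{lr} does not exist there, but
Theorem~\ref{thm:shift} turns \eqref{avg} into an instance of Fourier
inversion.

\begin{proposition}
For $c\in\R$ and $z\in\C$,
\[
 G_d(c;z;-1/d)=\int_\R P_d\bigl(c+\ii\xi/\sqrt d;z\bigr)\phi(\xi)\,\dd\xi,
\]
and the integral converges absolutely.
Consequently, under the other hypotheses of Theorem~\ref{thm:main}, formula
\eqref{main} also holds for $\sigma=-1/d$.
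\end{proposition}

\begin{proof}
Let $B$ be a GOE matrix, $T=\tr B/\sqrt d$ and $\bar B=B-(T/\sqrt d)I_d$.
From $\E_0[b_{ij}T]=\delta_{ij}/\sqrt d$ we see that $T\sim\mathcal N(0,1)$ is
independent of $\bar B$, and that $\bar B$ has covariance \eqref{goi} with
$\sigma=-1/d$.
Put
\[
 k(t)=\phi(t)\,G_d\bigl(c-t/\sqrt d;z;-1/d\bigr),\qquad
 \hat k(\xi)=\int_\R e^{-\ii\xi t}k(t)\,\dd t .
\]
Taking $s=\ii\xi/\sqrt d$ in \eqref{shift} and conditioning on $T$, we obtain
\[
 P_d\bigl(c+\ii\xi/\sqrt d;z\bigr)\phi(\xi)
 =\frac1{\sqrt{2\pi}}\,\E_0\bigl[\psi_z(B-cI_d)e^{-\ii\xi T}\bigr]
 =\frac{\hat k(\xi)}{\sqrt{2\pi}}.
\]

The function $x\mapsto x\varepsilon(x)$ is Lipschitz, and the eigenvalues of
$\bar B$ have moments of all orders.
By \eqref{psi}, $G_d(\,\cdot\,;z;-1/d)$ is therefore locally Lipschitz, and
both it and its almost everywhere derivative have polynomial growth.
So $k$ is absolutely continuous and $k,k'\in L^1\cap L^2$.
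Plancherel's theorem gives $(1+|\xi|)\hat k\in L^2$, and then $\hat k\in L^1$
by the Cauchy--Schwarz inequality.
Fourier inversion at $t=0$ now yields
\[
 \frac1{\sqrt{2\pi}}\int_\R\hat k(\xi)\,\dd\xi=\sqrt{2\pi}\,k(0)
 =G_d(c;z;-1/d).
\]
The last assertion follows from \eqref{FG}, whose derivation did not require
$\sigma>-1/d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT}
R.~J. Adler and J.~E. Taylor.
\emph{Random Fields and Geometry}.
Springer, New York, 2007.

\bibitem{AD}
J.-M. Aza\"{\i}s and C.~Delmas.
Mean number and correlation function of critical points of isotropic Gaussian
fields and some results on GOE random matrices.
\emph{Stochastic Process. Appl.}, 150:411--445, 2022.
arXiv:1911.02300.

\bibitem{BBKS}
J.~M. Bardeen, J.~R. Bond, N.~Kaiser, and A.~S. Szalay.
The statistics of peaks of Gaussian random fields.
\emph{Astrophys. J.}, 304:15--61, 1986.

\bibitem{CS}
D.~Cheng and A.~Schwartzman.
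Expected number and height distribution of critical points of smooth isotropic
Gaussian random fields.
\emph{Bernoulli}, 24:3422--3446, 2018.
Numbering follows arXiv:1511.06835.

\bibitem{deBruijn}
N.~G. de~Bruijn.
On some multiple integrals involving determinants.
\emph{J. Indian Math. Soc.}, 19:133--151, 1955.

\bibitem{FKS}
P.~J. Forrester, S.~Kumar, and B.-J. Shen.
Computing marginal eigenvalue distributions for the Gaussian and Laguerre
orthogonal ensembles.
arXiv:2411.15635, 2024.

\bibitem{Fyodorov}
Y.~V. Fyodorov.
Complexity of random energy landscapes, glass transition, and absolute value
of the spectral determinant of random matrices.
\emph{Phys. Rev. Lett.}, 92:240601, 2004.

\bibitem{KMI}
S.~Kuriki, T.~Matsubara, and S.~Iso.
Expected number density of critical points of smooth Gaussian random fields in
arbitrary dimensions.
arXiv:2607.23903, 2026.

\bibitem{LT}
J.-G. Luque and J.-Y. Thibon.
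Pfaffian and hafnian identities in shuffle algebras.
\emph{Adv. in Appl. Math.}, 29:620--646, 2002.
Numbering follows arXiv:math/0204026.

\bibitem{Magnus}
W.~Magnus.
On the exponential solution of differential equations for a linear operator.
\emph{Comm. Pure Appl. Math.}, 7:649--673, 1954.

\bibitem{Mehta}
M.~L. Mehta.
\emph{Random Matrices}, third edition.
Elsevier, Amsterdam, 2004.

\bibitem{SO}
G.~P. Steck and D.~B. Owen.
A note on the equicorrelated multivariate normal distribution.
\emph{Biometrika}, 49:269--271, 1962.

\end{thebibliography}

\end{document}
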